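# POINT SOURCES AND BOUNDED STATES IN THE CONTROL OF SEMILINEAR ELLIPTIC EQUATIONS BY MEASURES ON A SUBDOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an optimal measure control for a semilinear elliptic equation in dimension two or three can contain a point source when it is confined to a set $\omega$. For superlinear absorption terms of power type, subcubic in dimension three, every stationary control is shown to have a bounded state and to belong to $H^{-1}$. This requires that $\omega$ have a $C^{1,1}$ boundary disjoint from the boundary of the observation region, and that the desired state be Hölder continuous near $\omega$. The state need not be observed on $\omega$, although the linear problem can then have Dirac solutions. For the absorption $|y|^{p-1}y$ in dimension three, a conical vertex of $\omega$ can carry a point source if $p\le2$, whereas for $2<p<3$ and bounded desired states only isolated points of $\omega$ can. For the absorption $\varepsilon|y|y$ in dimension three and a smooth unobserved control region, a nondegenerate point source of the linear problem spreads over a patch of size $\varepsilon$, whose limiting profile is the equilibrium measure of an elliptic disc.

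**Key words.** measure controls, semilinear elliptic equation, sparsity, regularity of optimal controls, thin obstacle

**AMS subject classifications.** 49K20, 49N60, 35J61, 31B15

## 1. Introduction

We consider the control problem

$$
\text{(P)}\qquad \min_{u\in\mathcal M(\omega)} J(u)=\frac12\|y-y_d\|^2_{L^2(\mathcal O)}+\alpha\|u\|_{\mathcal M(\omega)},\tag{1.1}
$$

where the state $y$ solves

$$
-\Delta y+a(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.2}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain with Lipschitz boundary $\Gamma$. The control region $\omega$ is relatively closed in $\Omega$, and $\mathcal M(\omega)$ is the space of finite signed measures on $\omega$ with the total variation norm. The observation region $\mathcal O\subset\Omega$ is open, with characteristic function $\chi$. Finally, $y_d\in L^2(\Omega)$ and $\alpha>0$.

A principal reason for working with measures is the placement of point actuators; see [5, 7, 8]. Finite sums of Dirac measures also underlie much of the second order theory; see [16] and its references. It is therefore natural to ask whether a solution of (P) can contain a Dirac measure at all, and how this depends on $a$ and on the shape of $\omega$.

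For $\omega=\mathcal O=\Omega$ and bounded $y_d$ it cannot, because the optimal state is bounded. This was proved by Pieper and Vexler [12] for linear equations and by Casas and Kunisch [6, Theorem 5.1] for semilinear ones. Ponce and Wilmet [13] obtained the bound for global minimizers with an arbitrary continuous nondecreasing nonlinearity. These proofs use either a maximum principle for the adjoint state on a full ball or a truncation of the state. Neither is available on $\partial\omega$, and [6, Remark 5.3] expresses the expectation that the result fails for $\omega\ne\Omega$.

We find that this expectation is correct for rough data and incorrect for regular data.

* Let $a$ be superlinear of power type, subcubic if $n=3$. Then the state of every stationary control is bounded near each point where $\partial\omega$ is $C^{1,1}$ and $y_d$ is Hölder continuous, provided the point is not on $\partial\mathcal O$ (Theorem 4.1). The point may lie outside $\mathcal O$. Thus an arbitrarily weak absorption removes the point sources that the linear problem can have there.
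* In the plane, $C^{1,1}$ cannot be replaced by $C^{1,\gamma}$ with $\gamma<1$. For $a=0$, Hölder continuity of $y_d$ cannot be replaced by boundedness, even if $\omega$ is a disc. For $n=3$, $a(s)=|s|^{p-1}s$, $p<3$ and bounded $y_d$, a conical vertex can carry a point source exactly when $p\le2$ (Theorems 5.1 and 5.2).
* For $n=3$, $a(s)=\varepsilon|s|s$ and a smooth unobserved control region, we identify the measure that replaces a nondegenerate point source as $\varepsilon\to0$ (Theorem 6.1).

Cubic and stronger growth in dimension three, and nonpolynomial growth in the plane, are not covered.

When $a$ is linear and $\mathcal O=\Omega$, the adjoint state solves a fourth order variational inequality. Second derivative bounds for such inequalities are due to Frehse [10] and to Caffarelli and Friedman [2], and for thin obstacles to Schild [15]. The linear case of Theorem 4.1 is close to [15], and the comparison of derivatives of the biharmonic kernel with the Newtonian kernel comes from this circle of ideas. The new difficulty is the term $a'(y)\varphi$ in the adjoint equation. It can dominate the tracking term, and it enters through a singular integral without a sign. We obtain a sign at near-maximum points of the state by writing $a'(y)$ as a difference of two almost superharmonic functions.

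Section 2 contains the assumptions and the optimality system. Two potential estimates are proved in section 3 and are used in section 4 to establish the regularity result. Corners are studied in section 5, and vanishing absorption in section 6.

## 2. Assumptions and optimality conditions

Throughout, either $a(s)=c_0s$ with $c_0\ge0$ (the *linear case*), or the following two assumptions hold.

**(A1)** $a\in C^1(\mathbb R)$, $a(0)=0$, $a'\ge0$, and there is $\gamma\in(0,1)$ such that for every $L>0$

$$
|a'(s)-a'(\tau)|\le C_L|\tau|^{\gamma-1}|s-\tau|\qquad\text{for }|s|,|\tau|\le L,\ \tau\neq0.\tag{2.1}
$$

**(A2)** There are $s_0\ge1$ and $0<\sigma\le q$, with $q<2$ if $n=3$, such that on each of the half-lines $\pm s\ge s_0$ the function $a$ is of class $C^2$, $a'$ is positive and either convex or concave, and

$$
\sigma\le s\,a''(s)/a'(s)\le q.\tag{2.2}
$$

Examples are $a(s)=c_0s+c_1|s|^{p-1}s$ with $c_0\ge 0$, $c_1>0$ and $p>1$, where $p<3$ if $n=3$. We call an exponent $r\geq1$ *subcritical* if $r<\infty$ for $n=2$ and $r<3$ for $n=3$.

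We use the following facts from [6, Theorems 2.1 and 2.2]. Let $g(x,s)$ be a Carathéodory function, nondecreasing in $s$, with $|g(x,s)|\le g_0(x)+C|s|^p$, where $g_0\in L^1$ and $p$ is subcritical. On a bounded Lipschitz domain, the homogeneous Dirichlet problem for $-\Delta y+g(x,y)=u$ has a unique solution for each finite measure $u$. For subcritical $r$,

$$
\|y\|_{L^r}\le C_r\big(\|g(\cdot,0)\|_{L^1}+\|u\|_{\mathcal M}\big),
$$

with $C_r$ independent of $g$, and $u\mapsto y$ is weak\*-to-strong continuous into $L^r$. If $g$ is $C^1$ in $s$ with bounded derivative, this map is $C^1$, and its derivative is given by the linearized equation.

Let $\mathcal G$ be the Dirichlet Green operator of $-\Delta$ in $\Omega$. The solution of (1.2) satisfies

$$
-\mathcal Gu^-\le y\le\mathcal Gu^+,\qquad \|a(y)^-\|_{L^1(\Omega)}\le\|u^-\|_{\mathcal M(\omega)}.\tag{2.3}
$$

For $u\in L^2(\Omega)$ this is the weak maximum principle together with a test by truncations of $y^-$. The general case follows by approximation.

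A control $\bar u$ with state $\bar y$ is called *stationary* if there is $\bar\varphi\in H^1_0(\Omega)\cap C_0(\Omega)$ with

$$
-\Delta\bar\varphi+a'(\bar y)\bar\varphi=\chi(\bar y-y_d),\qquad |\bar\varphi|\le\alpha\ \text{on }\omega,\qquad \operatorname{supp}\bar u^\pm\subset\{\bar\varphi=\mp\alpha\}.\tag{2.4}
$$

Problem (P) has a solution, and all local solutions are stationary [6, Theorem 3.4 and Remark 5.7]. By (2.4), the supports of $\bar u^+$ and $\bar u^-$ are disjoint compact subsets of $\Omega$.

Let $E$ be the fundamental solution of $-\Delta$, that is, $-\frac1{2\pi}\log|x|$ or $\frac1{4\pi|x|}$. If $-\Delta v\ge -g$ with $g\in L^t$ and $t>n/2$, then $v$ is the sum of a superharmonic and a continuous function. We always use its lower semicontinuous representative $v(x)=\operatorname{ess\,liminf}_{\xi\to x}v(\xi)$. Two classical results will be needed.

* *Kato's inequality* [1]. If $v,g\in L^1_{\rm loc}$ and $-\Delta v\ge g$, then $-\Delta\min\{v,k\}\ge g\,1_{\{v\le k\}}$ for every $k\in\mathbb R$.
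* *The maximum principle for potentials* [11, Chapter I], [14, Theorem 3.1.4]. If $\mu\ne0$ is a finite nonnegative measure with compact support, then $\sup_{\mathbb R^n}E*\mu=\sup_{\operatorname{supp}\mu}E*\mu$.

## 3. Tangential second differences of potentials

Fix a linear hyperplane $\Pi$, with Laplacian $\Delta_\Pi$. For $h>0$ set

$$
D_hv=\frac{2(n-1)}{h^2}\Big(v(0)-\operatorname*{mean}_{e\in\Pi,\ |e|=1}v(he)\Big).
$$

Green's formula in $\Pi\cap B_h$ gives

$$
D_hv=\int(-\Delta_\Pi v)\,dm_h,\tag{3.1}
$$

where $m_h$ is a probability measure on $\Pi\cap B_h$. For $0<2h<\rho\le1$ and $f\in L^\infty(B_\rho)$ we define

$$
N_hf=D_h\big(E*(f1_{B_\rho})\big)=\int_{B_\rho}k_hf\,d\xi,\qquad k_h(\xi)=D_hE(\cdot-\xi).
$$

We have $|k_h(\xi)|\le C|\xi|^{-n}$ for $|\xi|\ge2h$ and, by scaling, $\|k_h\|_{L^1(B_{2h})}\le C$. Hence

$$
|N_hf|\le C\|f\|_{L^\infty(B_{2h})}+C\int_{B_\rho}|f(\xi)|\,|\xi|^{-n}d\xi.\tag{3.2}
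$$

The potential of a uniform measure on a sphere centered at $0$ is maximal at $0$. So $k_h$ has nonnegative spherical means. Since $N_h1=(n-1)/n$, it follows that

$$
|N_hf|\le\|f\|_{L^\infty(B_\rho)}\qquad\text{for radial }f.\tag{3.3}
$$

These definitions will also be used with another point $x_0$ as the origin.

In this section $t>n/2$, $0<\gamma<\min\{1,2-n/t\}$, $\ell=2n/\gamma$, and $\lambda=(n-1)/2$.

**Lemma 3.1.** *Let $v\in L^\infty(B_{2\rho})$ satisfy $-\Delta v\ge-g$ with $g\in L^t(B_{2\rho})$, and let $c\in C^\gamma(\bar B_{2\rho})$ with $c(0)\ge0$. Then*

$$
\liminf_{h\to0}N_h(cv)\ge\tfrac12c(0)v(0)-\mathcal R,\qquad \limsup_{h\to0}N_h(cv)\le\lambda\,c(0)\sup_{B_\rho}v+\mathcal R,
$$

*where $\mathcal R=C\rho^{-n}\|c\|_{C^\gamma}\big(\|v\|_{L^\ell(B_{2\rho})}+\|g\|_{L^t(B_{2\rho})}\big)$ and $C=C(n,t,\gamma)$.*

*Proof.* By (3.2) and Hölder's inequality,

$$
\limsup_{h\to0}|N_h((c-c(0))v)|\le C\|c\|_{C^\gamma}\|v\|_{L^\ell}.
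$$

We may therefore take $c=1$. By scaling, it suffices to treat $\rho=1$ with an error $C\Theta$, where $\Theta=\|v\|_{L^1(B_2)}+\|g\|_{L^t(B_2)}$.

The restriction $\mu$ of $g-\Delta v$ to $B_{3/2}$ is a nonnegative measure of mass at most $C\Theta$. Thus $v=E*\mu+\eta$ with $\|\eta\|_{C^\gamma(\bar B_1)}\le C\Theta$. Put

$$
W=\frac{|x|^2(\log|x|-1)}{8\pi}\quad(n=2),\qquad W=-\frac{|x|}{8\pi}\quad(n=3),
$$

so that $-\Delta W=E$. The function $E*(v1_{B_1})-W*\mu$ has Laplacian $-\eta$ in $B_1$, and its $L^1(B_1)$ norm is at most $C\Theta$. By the Schauder estimates, its $C^2(\bar B_{1/2})$ norm is at most $C\Theta$. Now (3.1) yields

$$
N_hv=\int K*\mu\,dm_h+O(\Theta),\qquad K=-\Delta_\Pi W.
$$

In coordinates with $\Pi=\{x_n=0\}$,

$$
K=\frac E2+\frac1{8\pi}\Big(1-\frac{2x_1^2}{|x|^2}\Big)\quad(n=2),\qquad K=\frac E2\Big(1+\frac{x_3^2}{|x|^2}\Big)\quad(n=3).
$$

Hence $\frac12v-C\Theta\le K*\mu\le\lambda v+C\Theta$ everywhere in $B_1$. The lemma follows from the lower semicontinuity of $v$. ∎

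The next lemma allows us to treat the nonlinearity on bounded ranges of the state as a datum.

**Lemma 3.2.** *Let $B'\Subset B$ be balls, and let $v\in L^\infty(B)$ satisfy $-\Delta v\ge-C_0$. Let $c\in C^\gamma(\bar B)$, and let $F$ be a continuous function satisfying (2.1) in place of $a'$. Then $|N_h(cF(v))|$ is bounded, uniformly with respect to $\Pi$, $h$, and the ball $B_\rho(x_0)\subset B'$.*

*Proof.* Taking in (2.1) for $\tau$ the argument of larger modulus shows that $F$ is locally $\gamma$-Hölder continuous. On a ball between $B'$ and $B$ write $v=E*\mu+\eta$, with $\mu\ge0$ finite and $\eta$ smooth. The case $\mu=0$ follows from (3.2) and (3.3). Otherwise take $x_0=0$, denote the radial profile of $E$ by $E(r)$, and set

$$
\tilde v=E*\mu+\eta(0),\qquad Y(r)=\int E(r+|\xi|)\,d\mu(\xi)+\eta(0).
$$

The function $Y$ is strictly decreasing and satisfies $-C\le Y\le v(0)$ on $(0,\rho)$. Moreover $\tilde v(x)\ge Y(|x|)$.

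The mean of $E(x-\xi)$ over $|x|=r$ is $E(\max\{r,|\xi|\})$, and in both dimensions

$$
E(\max\{r,|\xi|\})-E(r+|\xi|)\le-2rE'(r+|\xi|).
$$

So the mean of $|\tilde v-Y(r)|$ over $|x|=r$ is at most $-2rY'(r)$. By (2.1),

$$
\int_{B_\rho}\frac{|F(\tilde v(x))-F(Y(|x|))|}{|x|^n}\,dx\le C\int_0^\rho|Y|^{\gamma-1}(-Y')\,dr\le C.
$$

Finally,

$$
cF(v)=c(0)F(Y)+c(0)[F(\tilde v)-F(Y)]+O(|x|^\gamma).
$$

We apply (3.3) to the first term and (3.2) to the other two. ∎

## 4. A regularity result for $\omega\neq\Omega$

We call $\bar x\in\omega$ *regular* if one of the following conditions holds.

**(R1)** $\bar x$ is an interior point of $\omega$, and $\chi y_d$ is bounded near $\bar x$.

**(R2)** $\bar x\notin\partial\mathcal O$, the function $\chi y_d$ is Hölder continuous near $\bar x$, and there is $\kappa\geq0$ such that every $x\in\omega$ near $\bar x$ admits a linear hyperplane $\Pi_x$ with

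$$
\limsup_{h\to0}\ h^{-2}\max_{e\in\Pi_x,\ |e|=1}\operatorname{dist}(x+he,\omega)\le\kappa.\tag{4.1}
$$

Condition (4.1) holds where $\partial\omega$ is a $C^{1,1}$ hypersurface. It also holds for unions of closed balls of a fixed radius, and for polygons away from their convex vertices.

**Theorem 4.1.** *Let $\bar u$ be stationary and let $\bar x\in\omega$ be regular. Assume either that* (A1) *and* (A2) *hold, or that $a$ is linear and $\bar x\in\mathcal O$. Then $\bar y$ is bounded in a neighborhood of $\bar x$.*

**Corollary 4.2.** *If the assumptions of Theorem 4.1 hold at every point of $\omega$, then every stationary control satisfies*

$$
\bar y\in H^1_0(\Omega)\cap L^\infty(\Omega),\qquad \bar u\in H^{-1}(\Omega).
$$

*Moreover, $|\bar u|$ vanishes on sets of zero capacity. In particular it charges no point and, if $n=3$, no rectifiable curve.*

*Proof.* The state is bounded near the compact set $\operatorname{supp}\bar u$ by Theorem 4.1, and elsewhere by (2.3). A bounded solution of the Dirichlet problem for $-\Delta$ with measure data belongs to $H^1_0(\Omega)$ [6, Lemma 5.5]. Hence $\bar y\in H_0^1(\Omega)$ and $\bar u\in H^{-1}(\Omega)$.

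Near $\operatorname{supp}\bar u^\pm$ the function $\bar y\mp E*\bar u^\pm$ has a bounded Laplacian. So the potentials $E*\bar u^\pm$ are locally bounded, and such measures do not charge sets of zero capacity. ∎

We turn to Theorem 4.1. By (2.3) there is nothing to prove outside $\operatorname{supp}\bar u$. Since the assumptions are invariant under a change of signs, we assume that $\bar x\in\operatorname{supp}\bar u^+$. In the linear case we put $s_0=q=\sigma=1$.

After enlarging $q$ to be at least $1$, we fix $t\in(n/2,2]$ with $qt$ subcritical. We then decrease first $\gamma$ and next $\sigma$ so that

$$
\gamma<2-n/t,\qquad\sigma\ell\le1,\qquad(q+\sigma)t\ \text{ is subcritical},\tag{4.2}
$$

where $\ell=2n/\gamma$. In case (R2) we also require $\chi y_d\in C^\gamma$ near $\bar x$. Note that $\bar\varphi\in W^{2,t}_{\rm loc}(\Omega)\subset C^\gamma_{\rm loc}(\Omega)$.

Choose $B=B_{3R}(\bar x)\Subset\Omega$, with $R\le1$, such that $\bar\varphi\le-\alpha/2$ on $\bar B$ and the properties in (R1) or (R2) hold throughout $\bar B$. In case (R1) this includes $\bar B\subset\omega$, and in case (R2) that $\chi$ is constant on $B$. In the linear case we also take $B\subset\mathcal O$. Then $\bar u\ge0$ in $B$, and $\bar y$ is bounded below in $B$ by (2.3).

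For $k\ge s_0$ define convex nondecreasing functions $A$ and $A_k$ by $A(s_0)=A_k(s_0)=a(s_0)$ and

$$
A'(s)=a'(\max\{s,s_0\}),\qquad A_k'(s)=A'(\min\{s,k\}).
$$

The functions

$$
f_0=A(\bar y)-a(\bar y),\qquad d=\chi y_d+\bar\varphi\,\big(a'(\bar y)-A'(\bar y)\big)
$$

are bounded in $B$.

The proof rests on two lemmas. The first approximates $\bar u$ by solutions of truncated problems. It uses only the stationarity of $\bar u$.

**Lemma 4.3.** *For a sequence $k\to\infty$ there are nonnegative measures $u_k$ on $\omega\cap B$ and functions $y_k,\varphi_k$ such that, with $z_k=\min\{y_k,k\}$,*

$$
-\Delta y_k+A_k(y_k)=u_k+f_0\quad\text{in }B,\tag{4.3}
$$

$$
-\Delta\varphi_k=\chi z_k-\varphi_kA'(z_k)-d\quad\text{in }B,\tag{4.4}
$$

$$
\varphi_k(x)=\inf_{\omega\cap B}\varphi_k\quad\text{for all }x\in B\cap\operatorname{supp}u_k.\tag{4.5}
$$

*The sequences $u_k$, $y_k$ and $\varphi_k$ are bounded in $\mathcal M(B)$, in every subcritical $L^r(B)$, and in $C^\gamma(\bar B)$, respectively. Moreover $\varphi_k\le-\alpha/4$, and $y_k\to\bar y$ a.e. on $B\cap\{\bar y>s_0\}$.*

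*Proof.* For $u\in\mathcal M(B)$ let $y=\bar y+v$, where

$$
-\Delta v+A_k(\bar y+v)-A(\bar y)=u-\bar u\ \text{ in }B,\qquad v=0\ \text{ on }\partial B.
$$

Then $y$ solves (4.3) with $u$ in place of $u_k$, and the facts of section 2 apply to $v$. Set

$$
\Phi(x,s)=\chi\frac{s^2}2-\bar\varphi A(s),\qquad\Phi_k(x,s)=\chi\int_0^s\min\{\tau,k\}\,d\tau-\bar\varphi A_k(s).
$$

With primes denoting derivatives in $s$, define

$$
J_k(u)=\int_B(\alpha+\bar\varphi)\,du+\int_B\big[\Phi_k(x,y)-\Phi(x,\bar y)-\Phi'(x,\bar y)(y-\bar y)\big]dx.
$$

We minimize $J_k$ over the weak\* compact set of nonnegative measures on $\omega\cap B$ of mass at most $\bar u(B)$. The first integral is nonnegative and lower semicontinuous on this set. The second is continuous, because $\Phi'(\cdot,\bar y)\in L^t(B)$ and the conjugate exponent of $t$ is subcritical. So there is a minimizer $u_k$, with state $y_k$.

Along a subsequence, $y_k\to y$ a.e. and in every subcritical $L^r(B)$. We have $|\Phi_k|\le C(1+|s|)^{q+1}$ and $|\Phi_k'|\le C(1+|s|)^q$, uniformly in $k$. Since $A_k(\bar y)\to A(\bar y)$ in $L^1(B)$, the states belonging to $u=\bar u$ converge to $\bar y$, and $J_k(\bar u)\to0$. From $J_k(u_k)\le J_k(\bar u)$ we obtain

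$$
\int_B\big[\Phi(x,y)-\Phi(x,\bar y)-\Phi'(x,\bar y)(y-\bar y)\big]dx\le0.
$$

As $\Phi$ is convex in $s$, this forces $\Phi'(x,y)=\Phi'(x,\bar y)$ a.e. As $\Phi'$ is strictly increasing on $[s_0,\infty)$, we get $y=\bar y$ where $\bar y>s_0$.

Let $\pi_k$ solve

$$
-\Delta\pi_k+A_k'(y_k)\pi_k=\Phi_k'(x,y_k)-\Phi'(x,\bar y)\ \text{ in }B,\qquad\pi_k=0\ \text{ on }\partial B.
$$

The right-hand side tends to zero in $L^t(B)$, so $\pi_k\to0$ uniformly. Also, $\Delta\pi_k$ is bounded in $L^t(B)$. Hence $\varphi_k=\bar\varphi+\pi_k$ has the stated bounds for large $k$. Adding the equation in (2.4) gives (4.4).

Finally, $J_k'(u_k)w=\int_B(\alpha+\varphi_k)\,dw$. The direction $w=u_k(B)\delta_x-u_k$ is admissible for every $x\in\omega\cap B$. Therefore $u_k(B)\varphi_k(x)\ge\int_B\varphi_k\,du_k$, which implies (4.5). ∎

**Lemma 4.4.** *The functions $z_k$ are bounded above in $B_R(\bar x)$, uniformly in $k$.*

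*Proof.* We drop the index on $y_k$, $z_k$ and $\varphi_k$. Constants do not depend on $k$, nor on the quantities $r,\rho,M$ below.

Kato's inequality gives $-\Delta\min\{y,0\}\ge-C$. Together with the $L^1$ bound, this yields $z\ge-L$ in $B_{2R}(\bar x)$ for some constant $L$. It also gives

$$
-\Delta z\ge-C(1+|z|)^{q+1}.\tag{4.6}
$$

For $R\le r\le2R$ put $M(r)=\max\{s_0,\sup_{B_r(\bar x)}z\}\le k$. Set

$$
\beta=\tfrac12\ \ (n=2),\qquad\beta=1-\tfrac q2\ \ (n=3),\qquad\delta=\frac\beta{2q}\le\frac14 .
$$

We claim that

$$
M(r)\le(1-\delta)M(r+3\rho)+C\rho^{-n/\sigma}\qquad\text{for }R\le r<r+3\rho\le2R.\tag{4.7}
$$

The lemma follows by iterating (4.7) along $r_j=2R-\vartheta^jR$, where $\vartheta\in(0,1)$ satisfies $\vartheta^{n/\sigma}>1-\delta$. The remainder $(1-\delta)^jM(r_j)$ tends to zero because $M(r_j)\le k$.

Write $M=M(r+3\rho)$ and $\theta=\rho^{-n}M^{-\sigma}$. To prove (4.7), it suffices to show that $M(r)>(1-\delta)M$ is impossible when $\theta$ is below a small constant. Assume this inequality, and note that $M$ is large when $\theta$ is small.

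*Step 1: a near-maximum point in the support.* Pick $x_1\in B_r(\bar x)$ with $z(x_1)>(1-\delta)M$. In $B_{r+3\rho}(\bar x)$,

$$
|A_k(y)|\le C(1+|z|)^q(1+|y|)\le CM^{1-\sigma}(1+|y|)^{q+\sigma}.
$$

By (4.2), the $L^t$ norm of $g=f_0-A_k(y)$ over this ball is at most $CM^{1-\sigma}$.

Let $\mu$ be the restriction of $u_k$ to $B_\rho(x_1)$, and put $v=y-E*\mu$. Then $-\Delta v=g$ in $B_\rho(x_1)$ and $-\Delta v\ge g$ in $B_{2\rho}(x_1)$, while $\|v\|_{L^1(B)}\le C$. Since $\rho^{-n}+M^{1-\sigma}\le2\theta M$, the interior estimates give

$$
v(x_1)\le C\theta M,\qquad v\ge-C\theta M\ \text{ in }B_{3\rho/2}(x_1).
$$

Thus $E*\mu(x_1)\ge(1-\delta-C\theta)M$. By the maximum principle for potentials and $k\ge M$, for small $\theta$ there is a point

$$
x_0\in\operatorname{supp}u_k\cap\bar B_\rho(x_1)\quad\text{with}\quad z(x_0)\ge(1-2\delta)M.\tag{4.8}
$$

In $B_{2\rho}(x_0)$ we have $-L\le z\le M$.

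Denote the right-hand side of (4.4) by $f$. In case (R1), $z>M/3$ near $x_0$ by lower semicontinuity. So $f>0$ near $x_0$ when $M$ is large, and $\varphi$ cannot have a local minimum at $x_0$. This contradicts (4.5).

From now on we assume (R2). We use $D_h$ and $N_h$ with origin $x_0$, radius $\rho$ and hyperplane $\Pi_{x_0}$. Put

$$
\Lambda=\chi M+a'(M)\ge cM^\sigma .
$$

*Step 2: an upper bound for $N_hf$.* Since $f$ is bounded in $B_{2R}(\bar x)$, the function $\varphi$ is $C^1$ near $x_0$. We compare its values at the points $x_0+he$ with those at nearest points of $\omega$. By (4.1) and (4.5),

$$
\limsup_{h\to0}D_h\varphi\le2(n-1)\kappa\,|\nabla\varphi(x_0)|.
$$

The function $\varphi-E*(f1_{B_\rho(x_0)})$ is harmonic in $B_\rho(x_0)$. It is bounded by a constant, because $\|f\|_{L^t(B)}\le C$. As $\ell>n$, we deduce

$$
\limsup_{h\to0}N_hf\le C\big(\rho^{-2}+\|f\|_{L^\ell(B_\rho(x_0))}\big).
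$$

Under (A2), integration of (2.2) gives

$$
(s/M)^q\le a'(s)/a'(M)\le(s/M)^\sigma\qquad\text{for }s_0\le s\le M.\tag{4.9}
$$

Hence $|f|\le C\Lambda M^{-\sigma}(1+|z|)^\sigma$ in $B_\rho(x_0)$, and this also holds in the linear case. Using $\sigma\ell\le1$ and $\rho^{-2}\le\theta M^\sigma$, we arrive at

$$
\limsup_{h\to0}N_hf\le C\theta\Lambda.\tag{4.10}
$$

*Step 3: a lower bound for $N_hf$.* Let $H$ be concave and nondecreasing on $[-L,M]$, with

$$
|H(s)|+(1+|s|)H'(s)\le CM^{-\sigma}(1+|s|)^\sigma.\tag{4.11}
$$

Mollifying $z$, applying the chain rule and using (4.6), we find

$$
-\Delta H(z)\ge-CM^{-\sigma}(1+|z|)^{q+\sigma}\quad\text{in }B_{2\rho}(x_0).
$$

By (4.2), Lemma 3.1 therefore applies to $v=H(z)$, with $c=1$ or $c=-\varphi$, and the error is $\mathcal R\le C\theta$.

The choice $H(s)=s/M$ and (4.8) give

$$
\liminf_{h\to0}N_h(\chi z)\ge\chi M\big(\tfrac14-C\theta\big).\tag{4.12}
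$$

Under (A2) we write $A'/a'(M)=H_1-H_2$, where both functions are concave, nondecreasing, and satisfy (4.11). We distinguish two cases.

If $a'$ is convex on $[s_0,\infty)$, put $\tau=Ma''(M)/a'(M)\le q$ and

$$
H_1(s)=\frac{\tau s}M,\qquad H_2(s)=\frac{\tau s}M-\frac{A'(s)}{a'(M)}.
$$

The function $A'$ is convex on $\mathbb R$, so $H_2$ is concave and $0\le H_2'\le\tau/M$ on $[-L,M]$. Together with (4.9), this gives (4.11). Moreover,

$$
\tfrac12H_1(z(x_0))-\lambda H_2(M)\ge\tfrac\tau2(1-2\delta)-\lambda(\tau-1)\ge\beta-q\delta=\tfrac\beta2.
$$

If $a'$ is concave on $[s_0,\infty)$, put

$$
H_2(s)=\frac{a''(s_0)}{a'(M)}\min\{s-s_0,0\},\qquad H_1(s)=\frac{A'(s)}{a'(M)}+H_2(s).
$$

Here (4.11) follows from (2.2) and (4.9). Since $H_2(M)=0$, (4.9) gives

$$
\tfrac12H_1(z(x_0))-\lambda H_2(M)\ge\tfrac12(1-2\delta)^q\ge\tfrac\beta2.
$$

In both cases we apply the lower estimate of Lemma 3.1 to $H_1(z)$ and the upper estimate to $H_2(z)$. With $-\varphi(x_0)\ge\alpha/4$ we obtain

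$$
\liminf_{h\to0}N_h\big(-\varphi A'(z)\big)\ge a'(M)\Big(\frac{\alpha\beta}8-C\theta\Big).\tag{4.13}
$$

In the linear case $\chi=1$, and $N_h(\varphi A'(z))=c_0N_h\varphi$ is bounded by (3.2) and (3.3).

It remains to bound $N_hd$. The term $\chi y_d$ is Hölder continuous. The other term of $d$ equals $\bar\varphi F(v)$, where $F=a'-A'$ and $v=\min\{\bar y,s_0\}$. Kato's inequality gives $-\Delta v\ge-a(s_0)$, so Lemma 3.2 applies. Thus $|N_hd|\le C\le C\theta\Lambda$.

Combining this with (4.12) and (4.13), we get

$$
\liminf_{h\to0}N_hf\ge(c-C\theta)\Lambda
$$

with a constant $c>0$. For small $\theta$ this contradicts (4.10). ∎

*Proof of Theorem 4.1.* By Lemma 4.3, $z_k\to\bar y$ a.e. on $B\cap\{\bar y>s_0\}$. Lemma 4.4 then bounds $\bar y$ from above in $B_R(\bar x)$. The lower bound was noted when $B$ was chosen. ∎

*Remark 4.5.* In dimension three the restriction $q<2$ is used twice. It makes the state equation subcritical, and it makes the constant $\beta=1-q/2$ positive. Both fail for $a(s)=s^3$. We do not know whether optimal states are bounded in that case when $\omega\ne\Omega$.

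## 5. Point sources at corners

We now drop the regularity of $\omega$. In dimension three, a sufficiently strong absorption excludes point sources whatever the shape of the control region, unless it has isolated points.

**Theorem 5.1.** *Let $n=3$ and $a(s)=|s|^{p-1}s$ with $2<p<3$. Assume that $y_d\in L^{3/(p-1)}(\mathcal O)$, which is automatic for $p\ge5/2$. Then every atom of a stationary control is an isolated point of $\omega$.*

*Proof.* By symmetry, suppose that $\bar u(\{0\})=m>0$. Put $q=p-1\in(1,2)$, fix $t\in(3/2,3/q)$, and write

$$
[v]_{s,r}=\Big(|B_r|^{-1}\int_{B_r}|v|^s\,dx\Big)^{1/s}.
$$

Near $0$, the function $\bar y-mE$ is the sum of a harmonic function and the potential of a finite measure without an atom at $0$. For $s<3$, the quantity $r[E(\cdot-\xi)]_{s,r}$ is bounded uniformly in $r$ and $\xi$, and it tends to $0$ as $r\to0$ for each $\xi\ne0$. Minkowski's inequality and dominated convergence give

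$$
r[\bar y-mE]_{s,r}\to0\qquad(s<3).
$$

Also, $r^q[\chi y_d]_{t,r}\le C\|\chi y_d\|_{L^{3/q}(B_r)}\to0$.

Let $f=-\Delta\bar\varphi=\chi(\bar y-y_d)-p|\bar y|^q\bar\varphi$. For a small fixed $r_0$ put $f_r(x)=r^q(f1_{B_{r_0}})(rx)$. Since $\bar\varphi$ is continuous and $\bar\varphi(0)=-\alpha$, the preceding limits imply

$$
[f_r]_{t,R}\le CR^{-q}\ \text{ for all }R>0,\qquad f_r\to c|x|^{-q}\ \text{ in }L^t_{\rm loc}(\mathbb R^3),
$$

where $c=p\alpha(m/4\pi)^q$. For $|x|=1$,

$$
r^{q-2}\big(\bar\varphi(rx)+\alpha\big)=\int\big(E(x-\xi)-E(\xi)\big)f_r(\xi)\,d\xi+O(r^{q-1}).
$$

The kernel is bounded in $L^{t'}(B_2)$ and is $O(|\xi|^{-2})$ outside $B_2$. The region $|\xi|>R$ contributes $O(R^{1-q})$. We may therefore pass to the limit, uniformly for $|x|=1$.

The limiting integral, as a function of $x\in\mathbb R^3$, is radial and homogeneous of degree $2-q$, and its Laplacian is $-c|x|^{-q}$. On the unit sphere it thus equals $-c/((2-q)(3-q))<0$. Hence $\bar\varphi<-\alpha$ in a punctured neighborhood of $0$. By (2.4), this punctured neighborhood contains no point of $\omega$. ∎

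The next theorem shows that the threshold $p=2$ is sharp, and that the assumptions in (R2) cannot simply be dropped. Its examples are global minimizers.

**Theorem 5.2.** *Let $\mathcal O=\Omega$ and $\alpha>0$. Let $\omega\subset\Omega$ be compact with $0\in\omega$.*

(i) *Let $a(s)=|s|^{p-1}s$, and suppose that $x_n\ge c|x|^\nu$ for all $x\in\omega$ near $0$, with $c>0$. Assume that either $n=3$, $\nu=1$ and $1\le p\le2$, or $n=2$, $1\le\nu<2$ and $p\ge1$. Then there is $y_d\in C^\infty(\Omega)\cap L^\infty(\Omega)$ for which $\delta_0$ is the unique solution of* (P).

(ii) *Let $n=2$ and $a=0$, and suppose that $x_2\ge0$ for all $x\in\omega$ near $0$. Then there is $y_d\in L^\infty(\Omega)$ for which $\delta_0$ is the unique solution of* (P).

*Proof.* Let $\bar y$ be the state of $\delta_0$, and put $V=a'(\bar y)$. The function $\bar y$ is positive and smooth in $\Omega\setminus\{0\}$, and $\bar y\le\mathcal G\delta_0$.

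*Step 1: gluing.* Suppose that $w\in W^{2,t}(B_r)$, with $t>n/2$, is smooth away from $0$, that $w(0)=0$, and that $w\ge0$ on $\omega$ near $0$.

Take $\psi\in C_c^\infty(\Omega)$ with $-\alpha/2\le\psi\le0$ and $\psi=-\alpha/2$ on $\omega$. Take a smooth cutoff $0\le\vartheta\le1$, equal to $1$ near $0$, on whose support $|w|\le\alpha/2$ and the above properties of $w$ hold. Define

$$
\bar\varphi=\vartheta(w-\alpha)+(1-\vartheta)\psi,\qquad y_d=\bar y+\Delta\bar\varphi-V\bar\varphi.
$$

Then $-\frac32\alpha\le\bar\varphi\le0$ in $\Omega$, $-\alpha\le\bar\varphi\le-\alpha/2$ on $\omega$, and $\bar\varphi(0)=-\alpha$. Outside every neighborhood of $0$, the function $y_d$ is smooth and bounded.

Assume that $y_d$ is also bounded near $0$. Testing the state equations with $\bar\varphi$, we find for every control $u$ with state $y$

$$
J(u)-J(\delta_0)=\frac12\|y-\bar y\|^2_{L^2(\Omega)}+\alpha\|u\|_{\mathcal M(\omega)}+\int_\omega\bar\varphi\,du-\int_\Omega\bar\varphi\,\big[a(y)-a(\bar y)-V(y-\bar y)\big]dx.
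$$

The second and third terms add up to at least $\frac32\alpha\|u^-\|_{\mathcal M(\omega)}$. Since $s\mapsto a(s)^+$ is convex and $\bar y>0$, the bracket is at least $-a(y)^-$. By (2.3), the last term is therefore at least $-\frac32\alpha\|u^-\|_{\mathcal M(\omega)}$. Consequently

$$
J(u)\ge J(\delta_0)+\tfrac12\|y-\bar y\|^2_{L^2(\Omega)},
$$

and $\delta_0$ is the unique solution. It remains to construct $w$.

*Step 2: case* (ii). Take $w=x_2+\frac1{4\pi}x_2^2\log|x|$. Near $0$ we then have $y_d=\bar y-E+x_2^2/(\pi|x|^2)$, which is bounded.

*Step 3: case* (i). We look for $w$ with $-\Delta w+Vw=\bar y+\alpha V$ near $0$, so that $y_d$ vanishes there. Fix $\gamma\in(0,1)$ with $1+\gamma>\nu$.

There is a local solution $S$ of $-\Delta S=\bar y+\alpha V$ such that

$$
|S(x)|\le C|x|^{1+\gamma}\quad(n=2),\qquad |S(x)|\le C|x|\quad(n=3).
$$

For $n=2$ the right-hand side lies in every $L^s$ with $s<\infty$, and we subtract the first order Taylor polynomial from any solution. For $n=3$, the difference $\bar y-E$ lies locally in every $L^s$ with $s<\infty$. Since $p\le2$, the right-hand side is then a multiple of $E$ plus a function in some $L^s$ with $s>3$. Hence every solution is a multiple of $|x|$ plus a $C^1$ function, and we subtract its value at $0$.

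Equip the functions on $B_r$ with the norm $\|w\|_*=\sup|w(x)|/|x|$. Let $Tw$ be $-E*(Vw1_{B_r})$ minus its first order Taylor polynomial at $0$. Since $|x|V$ is bounded near $0$,

$$
|Tw(x)|\le C\|w\|_*|x|^{1+\gamma},
$$

with $C$ independent of small $r$. So $T$ is a contraction for small $r$, and $w=S+Px_n+Tw$ has a solution for every $P>0$. It solves the required equation and has the regularity needed in Step 1. On $\omega$ near $0$,

$$
w(x)\ge Pc|x|^\nu-|S(x)|-C_P|x|^{1+\gamma}.
$$

For large $P$, this is nonnegative in a neighborhood of $0$. ∎

*Remark 5.3.* For $n=2$ and $1<\nu<2$, part (i) applies to a convex set bounded near $0$ by the curve $x_2=|x_1|^\nu$, which is of class $C^{1,\nu-1}$. Part (ii) applies to a disc, and so confirms [6, Remark 5.3] for merely bounded $y_d$.

## 6. Vanishing absorption

In this section $n=3$ and $a(s)=\varepsilon|s|s$. The set $\omega\subset\Omega$ is the compact closure of a $C^2$ domain, and $\omega\cap\bar{\mathcal O}=\emptyset$. By Corollary 4.2, stationary controls have no atoms when $\varepsilon>0$. For $\varepsilon=0$ they can have atoms, as Example 6.2 shows. We describe the transition.

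For $b_1,b_2>0$ let $\mu_b$ be the measure on $\mathbb R^2$ of mass $m$ with density

$$
\frac{m}{2\pi b_1b_2}\Big(1-\frac{v_1^2}{b_1^2}-\frac{v_2^2}{b_2^2}\Big)^{-1/2}\tag{6.1}
$$

inside the ellipse with semiaxes $b_1,b_2$, and zero outside. This is the electrostatic equilibrium distribution of an elliptic disc. For $e=(\cos\vartheta,\sin\vartheta)$ we put $s(e)=(b_1^2e_1^2+b_2^2e_2^2)^{1/2}$.

**Theorem 6.1.** *Let $u_\varepsilon$ be stationary controls with $u_\varepsilon\overset*\rightharpoonup u_0$ along a sequence $\varepsilon\to0$. Let $\varphi_0$ be the adjoint state of $u_0$ for $a=0$. Suppose that $u_0(\{\bar x\})=m>0$ at a point $\bar x\in\partial\omega$, and that the Hessian $Q$ of $\varphi_0|_{\partial\omega}$ at $\bar x$ is positive definite.*

*Then, for every sufficiently small $r>0$ and all small $\varepsilon$, the restriction $\nu_\varepsilon$ of $u_\varepsilon$ to $B_r(\bar x)$ is nonnegative and is supported in a subset of $\partial\omega$ of diameter $O(\varepsilon)$. If $x_\varepsilon$ is its barycenter, the images of $\nu_\varepsilon$ under $x\mapsto(x-x_\varepsilon)/\varepsilon$ converge weakly\* to the measure $\mu_b$ on the tangent plane. The axes of the ellipse are the eigendirections of $Q$, and $b_1,b_2$ are determined by the eigenvalues $Q_1,Q_2$ through*

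$$
Q_i=\frac{\alpha m}{16\pi}\int_0^{2\pi}\frac{e_i^2}{s(e)}\,d\vartheta,\qquad i=1,2.\tag{6.2}
$$

*In particular, if $Q_1=Q_2$, then $b_1=b_2=\alpha m/(16Q_1)$.*

For $Q_1=Q_2$, the solution of the limit problem in Step 3 below is known from the theory of aggregation energies; see [3] and [9, Theorem 2]. The reduction to one-dimensional projections used there follows an idea of Carrillo and Shu [4].

*Proof. Step 1: expansion of the adjoint state.* By (2.3), the states $y_\varepsilon$ are bounded in $L^s(\Omega)$ for $s<3$. They converge in $L^2(\Omega)$ to the linear state of $u_0$. The adjoint states $\varphi_\varepsilon$ are uniformly bounded, and $\Delta\varphi_\varepsilon\to\Delta\varphi_0$ in $L^2(\Omega)$. So $\varphi_\varepsilon\to\varphi_0$ uniformly, and $\varphi_\varepsilon$ is bounded in $C^{1/2}_{\rm loc}(\Omega)$. Conditions (2.4) pass to the limit.

The function $\varphi_0$ is harmonic near $\omega$ and attains its minimum $-\alpha$ over $\omega$ at $\bar x$. By $Q>0$, the strong maximum principle and Hopf's lemma, this is a strict local minimum and $\nabla\varphi_0(\bar x)\ne0$. Consequently, for small $r$ and $\varepsilon$, the measure $u_\varepsilon$ is nonnegative in $B_{2r}(\bar x)$. Its support in this ball shrinks to $\bar x$, and its mass there tends to $m$.

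Put $\zeta_\varepsilon=E*\nu_\varepsilon\ge0$. In $B_{2r}(\bar x)$ we have $\Delta(y_\varepsilon-\zeta_\varepsilon)=\varepsilon|y_\varepsilon|y_\varepsilon$, which is bounded in $L^s$ for $s<3/2$. Hence $y_\varepsilon-\zeta_\varepsilon$ is bounded in $L^4(B_r(\bar x))$. In this ball,

$$
-\Delta\varphi_\varepsilon=2\varepsilon\alpha\zeta_\varepsilon+\varepsilon g_\varepsilon,\qquad g_\varepsilon=-2\varphi_\varepsilon(|y_\varepsilon|-\zeta_\varepsilon)-2(\varphi_\varepsilon+\alpha)\zeta_\varepsilon.
$$

Since $\varphi_\varepsilon=-\alpha$ on $\operatorname{supp}\nu_\varepsilon$,

$$
|\varphi_\varepsilon(x)+\alpha|\,\zeta_\varepsilon(x)\le C\int|x-\xi|^{-1/2}\,d\nu_\varepsilon(\xi).
$$

So $g_\varepsilon$ is bounded in $L^4(B_r(\bar x))$. It follows that

$$
\varphi_\varepsilon(x)=h_\varepsilon(x)+\varepsilon R_\varepsilon(x)-\frac{\varepsilon\alpha}{4\pi}\int|x-\xi|\,d\nu_\varepsilon(\xi),\tag{6.3}
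$$

where $R_\varepsilon=E*(g_\varepsilon1_{B_r(\bar x)})$ is bounded in $C^{1,1/4}$. The function $h_\varepsilon$ is harmonic in $B_r(\bar x)$ and converges uniformly to $\varphi_0$, hence also in $C^2$ near $\bar x$.

*Step 2: rescaling.* The Lipschitz constant of $\varphi_\varepsilon-h_\varepsilon$ is $O(\varepsilon)$, while $|\nabla h_\varepsilon|\ge c>0$ near $\bar x$. So $\varphi_\varepsilon$ has no local minimum in an open neighborhood of $\bar x$, and $\operatorname{supp}\nu_\varepsilon\subset\partial\omega$.

Parametrize $\partial\omega$ near $\bar x=X(0)$ as a graph $X(x')$ over the tangent plane. The functions $h_\varepsilon\circ X$ are uniformly convex near $0$, with minimum points $x'_\varepsilon\to0$. If $X(x')\in\operatorname{supp}\nu_\varepsilon$, then $\varphi_\varepsilon(X(x'))\le\varphi_\varepsilon(X(x_\varepsilon'))$, and (6.3) gives

$$
c|x'-x_\varepsilon'|^2\le C\varepsilon|x'-x'_\varepsilon|.
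$$

This proves the bound on the diameter.

Let $\mu_\varepsilon$ be the image of $\nu_\varepsilon$ under $X(x')\mapsto(x'-x_\varepsilon')/\varepsilon$. These measures are supported in a fixed disc. Along a subsequence, $\mu_\varepsilon\overset*\rightharpoonup\mu$ and $\nabla(R_\varepsilon\circ X)(x_\varepsilon')\to l$. By (6.3), the functions

$$
v\mapsto\varepsilon^{-2}\big[\varphi_\varepsilon(X(x_\varepsilon'+\varepsilon v))-(h_\varepsilon+\varepsilon R_\varepsilon)(X(x'_\varepsilon))\big]
$$

converge locally uniformly to $l\cdot v+\Psi_\mu(v)$, where

$$
\Psi_\mu(v)=\frac12Qv\cdot v-\frac\alpha{4\pi}\int|v-\xi|\,d\mu(\xi).
$$

They are minimal on $\operatorname{supp}\mu_\varepsilon$, so the limit is minimal on $\operatorname{supp}\mu$. After translating $\mu$ by $Q^{-1}l$, we may assume $l=0$. Thus $\mu$ is a compactly supported nonnegative measure of mass $m$ with

$$
\Psi_\mu=\min_{\mathbb R^2}\Psi_\mu\quad\text{on }\operatorname{supp}\mu.\tag{6.4}
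$$

*Step 3: the limit problem.* We use the identity $|v|=\frac14\int_0^{2\pi}|v\cdot e|\,d\vartheta$.

Let $\mu_1,\mu_2$ be two such measures, and put $\eta=\mu_2-\mu_1$. By (6.4), $\int\Psi_{\mu_1}d\eta\ge0\ge\int\Psi_{\mu_2}d\eta$. Therefore

$$
0\le\iint|v-\xi|\,d\eta(v)\,d\eta(\xi)=-\frac12\int_0^{2\pi}\!\!\int_{\mathbb R}\eta(\{v\cdot e\le\tau\})^2\,d\tau\,d\vartheta.
$$

All one-dimensional projections of $\eta$ vanish, and so $\eta=0$.

System (6.2) has a solution. Indeed, the ratio of its right-hand sides is continuous in $b_1/b_2$ and tends to $\infty$ and to $0$ at the two ends of $(0,\infty)$, and both are homogeneous of degree $-1$ in $b$.

The measure $\mu_b/m$ is the image of the uniform probability measure on the unit sphere of $\mathbb R^3$ under $\xi\mapsto(b_1\xi_1,b_2\xi_2)$. Its projection onto $e$ is therefore uniform on $[-s(e),s(e)]$. For $s>0$,

$$
\frac1{2s}\int_{-s}^s|\tau-\tau'|\,d\tau'\le\frac{\tau^2+s^2}{2s},
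$$

with equality if $|\tau|\le s$. Hence

$$
\int|v-\xi|\,d\mu_b(\xi)\le\frac m8\int_0^{2\pi}\Big(\frac{(v\cdot e)^2}{s(e)}+s(e)\Big)d\vartheta,
$$

with equality on the ellipse and its interior. By (6.2), the quadratic terms in the resulting lower bound for $\Psi_{\mu_b}$ cancel. So $\mu_b$ satisfies (6.4). By uniqueness, $\mu=\mu_b$, and the solution of (6.2) is unique.

Finally, $(X(x_\varepsilon'+\varepsilon v)-X(x_\varepsilon'))/\varepsilon$ converges locally uniformly to the tangent vector $v$. Centering at the barycenter removes the translation. The limit thus does not depend on the subsequence. ∎

*Example 6.2.* Let $\bar B_3\subset\Omega$, $\omega=\bar B_1$, $\mathcal O=\Omega\setminus\bar B_2$, and $\bar x=(0,0,-1)$. Take $\psi\in C_c^\infty(\Omega)$ with $\psi=1$ on $\bar B_2$, and set

$$
\varphi_0=\tfrac\alpha2(x_3-1)\psi,\qquad y_0=m\,\mathcal G\delta_{\bar x},\qquad y_d=\chi(y_0+\Delta\varphi_0).
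$$

For $\varepsilon=0$,

$$
J(u)-J(m\delta_{\bar x})=\tfrac12\|y-y_0\|^2_{L^2(\mathcal O)}+\alpha\|u\|_{\mathcal M(\omega)}+\int_\omega\varphi_0\,du.
$$

On $\omega$ we have $|\varphi_0|\le\alpha$, with equality only at $\bar x$. So $m\delta_{\bar x}$ is the unique solution. In particular, the condition $\bar x\in\mathcal O$ is needed in the linear case of Theorem 4.1.

The global solutions $u_\varepsilon$ are bounded in $\mathcal M(\omega)$. By lower semicontinuity their weak\* limit points solve the linear problem, so $u_\varepsilon\overset*\rightharpoonup m\delta_{\bar x}$. Here $Q=\frac\alpha2I$. For every $\varepsilon>0$ the optimal controls have no atoms, and to leading order the point source is replaced by the profile (6.1) on a disc of radius $\varepsilon m/8$.
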